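\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{The exact order of universality of topological DeepONets on uniformly smooth spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Topological DeepONets read their input through finitely many continuous linear
functionals. Ismailov proved that they approximate continuous operators uniformly
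on compact sets, even if the input space lacks the approximation property.
We determine how much smoothness such an approximation can preserve.
Let $1<p\le2$ and $r>1$. We prove that on every $p$-uniformly smooth Banach space
every operator of H\"older class $C^r$ is a uniform limit, on compact convex sets,
of DeepONets with bounded $C^r$ norms if and only if $r\le p$.
The main step is a lower bound. For $r>p$ we construct a $p$-uniformly smooth space
and a scalar polynomial on it such that the $C^r$ norms of all approximants blow up,
at any prescribed rate, on a suitable compact convex set. The bound is independent
of the width, the depth and the number of sensors. The polynomial is quadratic for
$p<2$ and cubic for $p=2$, and these degrees are the least possible. We also show
that on $2$-uniformly smooth spaces two derivatives can always be approximated in the
compact-open topology, while three derivatives in general cannot.
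\end{abstract}

\section{Introduction}

Operator learning is concerned with approximating a nonlinear map
\[
G:V\longrightarrow C(K;\R^m),
\]
where $V$ is a compact set in an infinite-dimensional space $X$ and $K$ is a compact
set in a Euclidean space. The Deep Operator Network (DeepONet) of Lu et al.\ \cite{Lu}
does this with a finite sum of products. One factor, the branch, depends on the input
$u\in V$, and the other, the trunk, depends on the point $y\in K$. Its universality
goes back to Chen and Chen \cite{Chen}, whose inputs are continuous functions
sampled at finitely many points.

Ismailov \cite{Ism} replaced point samples by arbitrary continuous linear functionals
and proved that the resulting \emph{topological DeepONets} are universal on every
Hausdorff locally convex space. Oliveira and Pestov \cite{OP} obtained a related
encoding theorem, and Shukla and Karniadakis \cite{SK} developed the architecture
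further. The proof in \cite{Ism} rests on the Hahn--Banach and Stone--Weierstrass
theorems, and it never reconstructs the input linearly from its measurements. For this
reason $X$ need not have the \emph{approximation property} (AP), which asks that the
identity be a limit of finite-rank operators uniformly on compact sets.

When a network is used in optimization or sensitivity analysis, its derivatives
matter as well. Here the general theorems do assume the AP. This is so for the
classical results on polynomial approximation \cite{PG,Lla} and for de Feo's theorem
on $C^k$ approximation by DeepONets and other encoder--decoder networks \cite{deFeo}.
The weighted theorem of Schmocker and Teichmann \cite{ST} uses the bounded AP.
Oliveira and Pestov \cite[Theorem~1.2]{OP} showed that the AP is necessary for $C^k$
approximation, $k\ge1$, if all output spaces are allowed. This leaves open what happens
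for scalar outputs and for the outputs in $C(K;\R^m)$ considered in \cite{Ism}.

Our aim is to find how far the theorem of \cite{Ism} extends in smoothness when no AP
is assumed. We say that DeepONets are \emph{universal of order $r$} on $X$ if every
$C^r$ operator is a uniform limit, on each compact convex set, of DeepONets whose
$C^r$ norms on that set stay bounded. For $1<p\le2$ and $r>1$ we prove that
\[
\begin{array}{c}
\text{DeepONets are universal of order $r$}\\
\text{on every $p$-uniformly smooth Banach space}
\end{array}
\quad\Longleftrightarrow\quad r\le p .
\]
For $p<2$ a single space has critical order exactly $p$. Thus every number in $(1,2)$
occurs as a critical order. Above the threshold the failure is as strong as it can be:
the $C^r$ norm needed for accuracy $\varepsilon$ may exceed any given function of
$\varepsilon$, although the target is a fixed polynomial. On $2$-uniformly smooth
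spaces we further prove that DeepONets are dense in the $C^2$ compact-open topology,
and that they need not be dense in the $C^3$ topology. To our knowledge, neither the
threshold nor these last two statements have appeared before.

The positive part applies the method of $C^{1,\alpha}$ extension of jets
\cite{AM,Kry} in finite-dimensional quotients of $X$. The lower bound is the main
contribution. It uses the telescoping traces of Enflo and Davie \cite{Enf,Dav} and
partitions of a tree in the spirit of Szankowski \cite{Sza}. The idea of extracting
linear information from a nonlinear map by averaging over a compact cube comes from
Godefroy and Kalton \cite{GK}. There are two new ingredients. The first is an estimate
of a trace of the $d$th derivative by a H\"older constant of the $(d-1)$st derivative.
The second is a family of norms for which this estimate is summable at every order
above $p$.

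The paper is organized as follows. Section~2 contains the definitions and the
approximation theorems. Section~3 proves the lower bound and deduces the exact order.
Section~4 gives examples.

\section{Topological networks on uniformly smooth spaces}

Throughout, $X$ is a real Banach space, derivatives are Fr\'echet derivatives, and
$\R^m$ carries the maximum norm. The activation $\sigma\in C^\infty(\R)$ is not a
polynomial. In this section $\sigma\in C^2(\R)$ would suffice.

\begin{definition}[Networks, see \cite{Ism}]
A \emph{topological network} on $X$ is a finite sum
$\sum_i c_i\,\sigma(\ell_i(x)-\theta_i)$ with $\ell_i\in X^*$ and
$c_i,\theta_i\in\R$. A \emph{topological DeepONet} is a map
$\widehat G:X\to C(K;\R^m)$ given by a finite sum
\[
\widehat G(u)(y)=\sum_k b_k(u)\,\sigma(\omega_k\cdot y+\zeta_k),
\]
where the components of each $b_k:X\to\R^m$ are topological networks.
A function $g:X\to\R$ is \emph{cylindrical of class $C^k$} if $g=\varphi\circ\pi$,
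where $\pi:X\to\R^n$ is continuous and linear and $\varphi\in C^k(\R^n)$.
\end{definition}

For fixed $y$, each component of $\widehat G(\cdot)(y)$ is cylindrical. This remains
true for branch networks of any depth.

Write a number $r>1$ as $r=k+\alpha$, where $k$ is an integer and $0<\alpha\le1$.
For a $C^k$ map $F$ from $X$ to a Banach space and a set $V\subset X$, put
\begin{align*}
[D^kF]_{\alpha,V}&=\sup_{x\ne x'\in V}
\frac{\|D^kF(x)-D^kF(x')\|}{\|x-x'\|^\alpha},\\
\|F\|_{r,V}&=\max\Bigl\{\max_{0\le j\le k}\,\sup_{x\in V}\|D^jF(x)\|,\
[D^kF]_{\alpha,V}\Bigr\},\\
|F|_{k,V}&=\max_{0\le j\le k}\ \sup_{x,h_1,\dots,h_j\in V}
\|D^jF(x)(h_1,\dots,h_j)\|.
\end{align*}
Thus $r=2$ corresponds to a Lipschitz first derivative. The seminorms $|\cdot|_{k,V}$,
with $V$ compact, generate the $C^k$ compact-open topology used in \cite{deFeo,OP}.

\begin{definition}[Order of universality]
DeepONets are \emph{universal of order $r=k+\alpha$} on $X$ if, for every compact
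convex $V\subset X$ and every $C^k$ operator $G:X\to C(K;\R^m)$ with
$\|G\|_{r,V}<\infty$, there are topological DeepONets $\widehat G_n$ such that
$\widehat G_n\to G$ uniformly on $V$ and $\sup_n\|\widehat G_n\|_{r,V}<\infty$.
They are \emph{$C^k$-universal} on $X$ if, for all $K$ and $m$, they are dense among
the $C^k$ operators in the $C^k$ compact-open topology.
\end{definition}

\begin{definition}[Uniform smoothness]
Let $1<p\le2$. The space $X$ is \emph{$p$-uniformly smooth}, or \emph{$p$-smooth}, if
there is a constant $S$ such that $\|x+h\|+\|x-h\|\le2+S\|h\|^p$ whenever $\|x\|=1$.
\end{definition}

This property passes to subspaces and quotients. For $1<r\le p$ it implies
\begin{equation}\label{eq:smooth}
\|x+h\|^r+\|x-h\|^r-2\|x\|^r\le S_r\|h\|^r,\qquad x,h\in X,
\end{equation}
with some constant $S_r$. This is trivial if $\|h\|\ge\|x\|/2$. Otherwise normalize
$\|x\|=1$ and use $t^r\le1+r(t-1)+2(t-1)^2$ for $|t-1|\le1/2$. Taking infima over
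representatives shows that \eqref{eq:smooth} holds in every quotient of $X$ with the
same constant.

We first treat scalar functions. The middle part of the following proof is a known
insertion argument (see \cite{AM,Kry}). We include it to show that the constants do
not depend on the dimension.

\begin{theorem}\label{thm:scalar}
Let $X$ be $p$-smooth and let $1<r=1+\alpha\le p$. There is a constant $C=C(X,r)$ with
the following property. Let $V\subset X$ be compact and convex, let $M>0$, and let
$f\in C^1(X)$ satisfy $[Df]_{\alpha,V}\le M$. Then for every $\varepsilon>0$ there is
a cylindrical function $g$ of class $C^\infty$ such that
\[
\sup_V|f-g|<\varepsilon,\qquad \sup_V\|Df-Dg\|<\varepsilon,\qquad
[Dg]_{\alpha,X}\le CM .
\]
If the last bound is required only on $V$, then $g$ can be taken to be a topological
network.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants that depend only on $r$ and $S_r$.
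Let $\{x_i\}\subset V$ be a finite $\delta$-net. For each difference $x_i-x_j$ choose
a norming functional. Let $X_0$ be the intersection of the kernels of these
functionals and of the functionals $Df(x_i)$. The space $Y=X/X_0$ is
finite-dimensional. Denote its norm by $|\cdot|$, and use the same letter for a vector
and its class. Then $|x_i-x_j|=\|x_i-x_j\|$, and $Df(x_i)-Df(x_j)$ has the same norm
on $Y$ as on $X$.

The affine functions $A_i(x)=f(x_i)+Df(x_i)(x-x_i)$ are defined on $Y$. Since $V$ is
convex, $|A_i(x_j)-f(x_j)|\le M|x_i-x_j|^r$. Hence, for $x\in Y$,
\[
A_i(x)-A_j(x)\le M|x_i-x_j|^r+M|x_i-x_j|^\alpha|x-x_j|
\le4M\bigl(|x-x_i|^r+|x-x_j|^r\bigr).
\]
It follows that
\[
\varphi_-(x):=\max_i\bigl(A_i(x)-4M|x-x_i|^r\bigr)\le
\varphi_+(x):=\min_i\bigl(A_i(x)+4M|x-x_i|^r\bigr).
\]
Write $\Delta_h^2v(x)=v(x+h)+v(x-h)-2v(x)$ and $L=4MS_r$. By \eqref{eq:smooth},
$\Delta_h^2\varphi_+\le L|h|^r$ and $\Delta_h^2\varphi_-\ge-L|h|^r$.

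Let $\mathcal F$ be the set of functions $v\le\varphi_+$ on $Y$ such that
$\Delta_h^2v\ge-L|h|^r$ for all $h$. It contains $\varphi_-$, and it contains its own
pointwise supremum $\varphi$. For fixed $h$ the function
\[
\tfrac12\bigl(\varphi(\cdot+h)+\varphi(\cdot-h)-L|h|^r\bigr)
\]
also belongs to $\mathcal F$, so it does not exceed $\varphi$. Therefore
$|\Delta_h^2\varphi|\le L|h|^r$. Summing this over dyadic scales gives, for all
$k\ge0$,
\begin{equation}\label{eq:dyadic}
\bigl|\varphi(x+h)-\varphi(x)-2^k\bigl(\varphi(x+2^{-k}h)-\varphi(x)\bigr)\bigr|
\le\sum_{j\ge0}2^jL\,|2^{-j-1}h|^r\le CM|h|^r .
\end{equation}
Since $\varphi$ is locally bounded, \eqref{eq:dyadic} shows that it is continuous.

Let $g$ be a mollification of $\varphi$ with $|g-\varphi|\le M\delta^r$ on the balls
$|x-x_i|\le\delta$. It also satisfies \eqref{eq:dyadic}, and letting $k\to\infty$
gives
\begin{equation}\label{eq:taylor}
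|g(x+h)-g(x)-Dg(x)h|\le CM|h|^r .
\end{equation}
Expand $g(x'+h)-g(x')$ by \eqref{eq:taylor}, once about $x'$ and once about $x$, with
$|h|=|x-x'|$. Comparing the results gives $[Dg]_{\alpha,Y}\le CM$.

Since $\varphi_-\le\varphi\le\varphi_+$, we have $|g-A_i|\le5M\delta^r$ on the ball
$|x-x_i|\le\delta$. Together with \eqref{eq:taylor}, this gives
$\|Dg(x_i)-Df(x_i)\|\le CM\delta^\alpha$. Now regard $g$ as a cylindrical function on
$X$. Then $[Dg]_{\alpha,X}\le CM$, and on $V$ we have $|f-g|\le CM\delta^r$ and
$\|Df-Dg\|\le CM\delta^\alpha$. A small $\delta$ gives the first assertion.

If $\sigma\in C^2(\R)$ is not a polynomial, then the span of the functions
$\sigma(w\cdot x-\theta)$ is dense in $C^2(\R^n)$ for uniform convergence of two
derivatives on compact sets \cite[Theorem~4.1]{Pin}. Applying this to $g$ on the
compact convex image of $V$ in $Y$ gives the second assertion.
\end{proof}

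\begin{theorem}\label{thm:upper}
Let $X$ be $p$-smooth, let $V\subset X$ be compact and convex, let
$G:X\to C(K;\R^m)$, and let $\varepsilon>0$.
\begin{itemize}
\item[1)] If $1<r\le p$, $G$ is of class $C^1$ and $\|G\|_{r,V}<\infty$, then there is
a topological DeepONet $\widehat G$ with
\[
|G-\widehat G|_{1,V}<\varepsilon,\qquad
\|\widehat G\|_{r,V}\le C(X,r)\,\|G\|_{r,V}.
\]
\item[2)] If $p=2$ and $G$ is of class $C^2$, then there is a topological DeepONet
$\widehat G$ with $|G-\widehat G|_{2,V}<\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k=1$ in the first case and $k=2$ in the second. In the first case we may assume
that $\|G\|_{r,V}>0$. The functions $D^jG(x)(h_1,\dots,h_j)$, with $j\le k$ and
$x,h_1,\dots,h_j\in V$, form a compact, hence equicontinuous, subset of $C(K;\R^m)$.
So there are a finite partition of unity $\{\psi_\nu\}$ on $K$ and points
$y_\nu\in K$ such that
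\[
\Bigl|G-\sum_\nu G(\cdot)(y_\nu)\,\psi_\nu\Bigr|_{k,V}<\varepsilon/2 .
\]
For maps $b_\nu:X\to\R^m$, each of our seminorms of $\sum_\nu b_\nu\psi_\nu$ is at
most the largest of the corresponding seminorms of the $b_\nu$. Once the $b_\nu$ are
fixed networks, we may replace the $\psi_\nu$ by uniformly close linear combinations
of ridge functions $\sigma(\omega\cdot y+\zeta)$. This changes the seminorms
arbitrarily little and produces a DeepONet. It therefore suffices to approximate a
scalar function $f$ by topological networks. In the first case this is
Theorem~\ref{thm:scalar}.

In the second case, let $B$ be the closed unit ball of $X$. By compactness there are
$\tau_0,M>0$ such that $\|Df\|\le M$ and $\|D^2f\|\le M$ on $V+\tau_0B$. Fix
$\eta\in(0,1)$. Choose $\tau\in(0,\tau_0)$ such that
$\|D^jf(x+w)-D^jf(x)\|<\eta$ for $x\in V$, $\|w\|\le\tau$ and $j\le2$. Choose a
finite-dimensional subspace $E$ within distance $\eta$ of every point of $V$, and a
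smooth probability density $\kappa$ on $E$ supported in $E\cap\tau B$. Write
\[
\widetilde v(x)=\int_Ev(x+w)\,\kappa(w)\,dw .
\]
Apply Theorem~\ref{thm:scalar} with $r=2$ on $V'=V+(E\cap\tau B)$. We obtain smooth
cylindrical functions $g_n$ that converge to $f$ uniformly on $V'$ and satisfy
$\|Dg_n\|\le M+1$ and $\|D^2g_n\|\le CM$ there. For $h_1,\dots,h_j\in E$,
\[
D^j(\widetilde g_n-\widetilde f)(x)(h_1,\dots,h_j)
=(-1)^j\int_E(g_n-f)(x+w)\,D^j\kappa(w)(h_1,\dots,h_j)\,dw .
\]
This tends to zero uniformly for $x\in V$ and bounded $h_1,\dots,h_j\in E$.
Directions in $V$ are within $\eta$ of $E$, and the bounds on the first two derivatives
do not depend on $\eta$. Hence
$\limsup_n|\widetilde g_n-f|_{2,V}\le C'\eta$, where $C'$ does not depend on $\eta$.
Each $\widetilde g_n$ is smooth and cylindrical, so \cite[Theorem~4.1]{Pin} replaces it
by a topological network.
\end{proof}

\section{A lower bound and the exact order of universality}

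We now show that the orders in Theorem~\ref{thm:upper} cannot be raised.

\begin{theorem}\label{thm:lower}
Let $s\in(1,2)\cup(2,3)$ and $d=\lceil s\rceil$. There are a separable
$\min\{s,2\}$-smooth Banach space $X_s$ and a continuous $d$-homogeneous polynomial
$P:X_s\to\R$ with the following property. For every nonincreasing function
$R:(0,1]\to[1,\infty)$ there is a compact convex symmetric set $V\subset X_s$ such that:
\begin{itemize}
\item[1)] for every $r>s$ and all sufficiently small $\varepsilon>0$, every cylindrical
function $g$ of class $C^{\lceil r\rceil-1}$ with $\sup_V|g-P|\le\varepsilon$ satisfies
\[
\|g\|_{r,V}\ge R(\varepsilon);
\]
\item[2)] for all sufficiently small $\varepsilon>0$, every cylindrical function $g$ of
class $C^d$ with $\sup_V|g-P|\le\varepsilon$ satisfies $|g|_{d,V}\ge R(\varepsilon)$.
\end{itemize}
\end{theorem}

The space is constructed in two lemmas. Constants denoted by $C$ may depend on $s$.
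Whenever a level $n$ is under discussion, we write
\[
N=2^n .
\]

Consider the rooted tree in which every vertex has $2^d$ children. Let $L_n$ be the set
of vertices at depth $n$, so that $|L_n|=N^d$, and let
$\mathbb T=\bigcup_{n\ge1}L_n$. Put
\[
\Theta=\{\theta\in\{-1,1\}^d:\ \theta_1\cdots\theta_d=-1\}.
\]
The product of the $\theta_l$ over any nonempty proper subset of $\{1,\dots,d\}$ has
mean zero on $\Theta$.

An \emph{item of level $n$} is a triple $j=(i,c,\theta)$, where $i\in L_n$, $c$ is a
child of $i$, and $\theta\in\Theta$. The set $I_n$ of these items has at most $32N^d$
elements. Two distinct items are \emph{adjacent}, written $j\sim k$, if their edges
$\{i,c\}$ intersect. The levels of adjacent items differ by at most one, and each item
is adjacent to at most $\Delta=68$ others.

The first lemma is a variant of the greedy bound for harmonious colorings \cite{LM}.

\begin{lemma}\label{lem:blocks}
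Each $I_n$ can be partitioned into at most $CN$ sets, called blocks, of at most
$N^{d-1}$ items each, in such a way that no block contains two adjacent items, and any
two blocks of levels at most $n$ are joined by at most $N^{d-2}$ adjacent pairs.
\end{lemma}

\begin{proof}
Color the items one at a time, level by level, using a new palette of
$(33+2\Delta^2)N$ colors at level $n$. For an item $j\in I_n$ we exclude three kinds of
colors.
\begin{itemize}
\item[a)] Colors already used $N^{d-1}$ times. There are at most $32N$ of them.
\item[b)] Colors of items at distance at most two from $j$ in the adjacency graph.
There are at most $\Delta^2$ of them.
\item[c)] Colors whose class is already joined by $N^{d-2}$ adjacent pairs to the class
of some colored neighbor of $j$. The class of such a neighbor takes part in at most
$\Delta N^{d-1}$ adjacent pairs, so there are at most $\Delta^2N$ of these colors.
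\end{itemize}
Some color remains, and we give it to $j$. By b), the colored neighbors of $j$ have
distinct colors, so the number of pairs joining two given classes grows by at most one.
By c), it stays at most $N^{d-2}$. The nonempty color classes are the blocks.
\end{proof}

For blocks $J,J'$, let $J[J']$ be the set of items of $J$ that are adjacent to some item
of $J'$. Put
\[
q_1=\frac{(d-1)s}{s-1},\qquad q_2=\frac{s}{s-d+1}.
\]
Both numbers are finite and at least $s$, and $q_1>2$. For a real family $a=(a_j)$
indexed by the items, define
\[
|a|_J^s=\|a\|_{\ell_{q_1}(J)}^s+
\Bigl(\sum_{J'}\|a\|_{\ell_s(J[J'])}^{q_2}\Bigr)^{s/q_2},
\qquad
\|a\|_Z=\Bigl(\sum_J|a|_J^s\Bigr)^{1/s},
\]
where the sums run over the blocks of all levels. Let $Z$ be the Banach lattice of
families with $\|a\|_Z<\infty$.

Take $d$ copies of the space $c_{00}(\mathbb T)$ of finitely supported functions on
$\mathbb T$. Let $e_i^l$, $i\in\mathbb T$, be the unit vectors of the $l$th copy. For an
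item $j=(i,c,\theta)$ put
\[
v_j^l=e_i^l+\theta_le_c^l .
\]
For any child $c$ of $i$, the vector $e_i^l$ is the mean of $v^l_{(i,c,\theta)}$ over
$\theta\in\Theta$. Hence the formula
\[
\|x\|_l=\inf\Bigl\{\|a\|_Z:\ a\text{ is finitely supported and }
x=\sum_ja_jv_j^l\Bigr\}
\]
defines a seminorm on the $l$th copy. Finally, let
\[
T(x^1,\dots,x^d)=\sum_{i\in\mathbb T}x_i^1\cdots x_i^d .
\]

\begin{lemma}\label{lem:space}
We have $|T(x^1,\dots,x^d)|\le C\|x^1\|_1\cdots\|x^d\|_d$. In particular, each
$\|\cdot\|_l$ is a norm. The product $X_s$ of the $d$ completions is separable and has
an equivalent $\min\{s,2\}$-smooth norm. In this norm $\|e_i^l\|\le C$, and
\begin{equation}\label{eq:cubes}
\Bigl\|\sum_{j\in J}\lambda_jv_j^l\Bigr\|\le CN^{1-1/s}\max_j|\lambda_j|,
\qquad
\Bigl\|\sum_{i\in L_n}\lambda_ie_i^l\Bigr\|\le CN\max_i|\lambda_i|
\end{equation}
for every level $n$, every block $J\subset I_n$ and all real coefficients.
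\end{lemma}

\begin{proof}
The number $T(v_{j_1}^1,\dots,v_{j_d}^d)$ has modulus at most $2$. It vanishes unless
the edges of $j_1,\dots,j_d$ have a common vertex. It also vanishes if
$j_1=\dots=j_d$, because $1+\theta_1\cdots\theta_d=0$. Since $d\le3$, in each remaining
tuple one item differs from all the others, and is therefore adjacent to all of them.
By symmetry it suffices to prove that
\begin{equation}\label{eq:tuples}
\sum_{j_1\sim j_d,\ \dots,\ j_{d-1}\sim j_d}a_{j_1}^1\cdots a_{j_d}^d\le C
\end{equation}
for nonnegative finitely supported $a^1,\dots,a^d$ in the unit ball of $Z$.

For $j$ in a block $J$ write $A_j^l=|a^l|_J$, and omit all terms with $A_j^l=0$. Put
\[
U_j^l=(A_j^l)^{s-q_1}(a_j^l)^{q_1},\qquad
U_{jk}^l=(A_j^l)^{s(d-s)}(a_k^d)^s .
\]
The first term in the definition of $|\cdot|_J$ gives
$\sum_jU_j^l\le\sum_J|a^l|_J^s\le1$. The second term, together with H\"older's
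inequality in $J$ for the exponents $1/(d-s)$ and $q_2/s$, gives
\[
\sum_{j\sim k}U_{jk}^l
\le\Delta\sum_{J'}\sum_J|a^l|_J^{s(d-s)}\,\|a^d\|_{\ell_s(J'[J])}^s
\le\Delta\sum_{J'}|a^d|_{J'}^s\le\Delta .
\]
Since $s/q_1+(d-s)/(d-1)=1$, we have the identity
\[
a_{j_1}^1\cdots a_{j_d}^d
=\prod_{l=1}^{d-1}\bigl(U_{j_l}^l\bigr)^{1/q_1}
\bigl(U_{j_lj_d}^l\bigr)^{1/((d-1)s)} .
\]
The exponents on the right add up to one, so the product is at most
$\sum_{l<d}(U_{j_l}^l+U_{j_lj_d}^l)$. Each item occurs in a bounded number of the
tuples in \eqref{eq:tuples}. This proves \eqref{eq:tuples} and the bound for $T$.
Taking all arguments of $T$ but one to be unit vectors shows that the coordinate
functionals are bounded. Hence each $\|\cdot\|_l$ is a norm.

The norm of $Z^d$, taken as an $\ell_s$-sum, is obtained by iterating $\ell_q$-norms with
$q\in\{s,q_1,q_2\}$. By Minkowski's inequality this lattice is $\min\{s,2\}$-convex and
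$\max\{q_1,q_2\}$-concave. A Banach lattice that is $p$-convex and $q$-concave, with
$1<p\le2\le q<\infty$, has an equivalent $p$-smooth norm \cite[Theorem~1.f.1]{LT}.
The space $X_s$ is a quotient of the separable space $Z^d$, so it is separable and has
such a norm too.

Let $J\subset I_n$ be a block. By Lemma~\ref{lem:blocks}, at most $CN$ of the sets
$J[J']$ are nonempty, and each has at most $(2N)^{d-2}$ elements. Hence
\[
\|\mathbf 1_J\|_Z\le N^{(d-1)/q_1}+CN^{1/q_2+(d-2)/s}\le CN^{1-1/s},
\qquad
\|\mathbf 1_{I_n}\|_Z\le CN^{1/s}N^{1-1/s}=CN .
\]
The indicator of a single item has norm at most $C$. Since $e_i^l$ is a mean of the
vectors $v^l_{(i,c,\theta)}$, the remaining estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give $X_s$ the smooth norm from Lemma~\ref{lem:space}, and put
$P(x)=T(x^1,\dots,x^d)$ for $x=(x^1,\dots,x^d)\in X_s$.

\medskip
\noindent\emph{Step 1. The set $V$.}
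By \eqref{eq:cubes} there is $c_0>0$ such that
\begin{equation}\label{eq:c0}
\Bigl\|\sum_{l=1}^d\sum_{i\in L_n}z_i^le_i^l\Bigr\|\le N/c_0
\qquad\text{whenever all }|z_i^l|\le1 .
\end{equation}
Let $c_1=(c_0/3)^d/8$. Enlarging $R$, we may assume that it is unbounded. Put
\[
\varepsilon_n=\sup\{\varepsilon\in(0,1]:R(\varepsilon)\ge n-1\},\qquad
\delta_n=n^{-2}+(\varepsilon_n/c_1)^{1/d},\qquad
\beta_n=n^{-2}2^{-n}.
\]
Then $\delta_n\to0$. Let $E_n$ be the span of the vectors $e_i^l$ with
$i\in L_1\cup\dots\cup L_{n+1}$ and $1\le l\le d$, and let $B_n$ be its closed unit
ball. Define
\[
V_0=\Bigl\{\sum_{n\ge1}\beta_n\sum_{i\in L_n}t_ie_i^1:\ |t_i|\le1\Bigr\},\qquad
V_1=\overline{\operatorname{conv}}\bigcup_{n\ge1}\delta_nB_n,\qquad
V=V_0+V_1 .
\]
The series converges uniformly by \eqref{eq:cubes}, so $V_0$ is compact. The set $V_1$
is compact because the $E_n$ are finite-dimensional and $\delta_n\to0$. Thus $V$ is
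compact, convex and symmetric, and it contains $n^{-2}B_n$ for every $n$.

Fix $\alpha$ with $s-d+1<\alpha\le1$, and define $\gamma>0$ by
$2\gamma=(d-1+\alpha)/s-1$. From now on, constants may also depend on $\alpha$. Let $g$
be cylindrical of class $C^{d-1}$. Suppose that, for some $M$,
\begin{equation}\label{eq:hyp}
\bigl|\bigl(D^{d-1}g(x)-D^{d-1}g(x')\bigr)(h_2,\dots,h_d)\bigr|
\le Mn^{2d}\,\|x-x'\|^\alpha\,\|h_2\|\cdots\|h_d\|
\end{equation}
for all $n$, all $x,x'\in V$ with $x-x'\in E_n$, and all $h_2,\dots,h_d\in E_n$.
We shall prove that, for every $n$,
\begin{equation}\label{eq:claim}
\sup_V|g-P|\le c_1\delta_n^d\quad\Longrightarrow\quad M\ge c\,2^{\gamma n},
\end{equation}
where $c=c(s,\alpha)>0$.

This implies the theorem. In case 1), condition \eqref{eq:hyp} holds with
$\alpha=\min\{r,d\}-d+1$ and $M=\|g\|_{r,V}$. In case 2), it holds with $\alpha=1$ and
$M=|g|_{d,V}$, because $V$ is convex and contains $n^{-2}B_n$. For
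$n=\lceil R(\varepsilon)\rceil$ we have
$\varepsilon\le\varepsilon_n\le c_1\delta_n^d$. So \eqref{eq:claim} gives
$M\ge c\,2^{\gamma R(\varepsilon)}$, which is at least $R(\varepsilon)$ for small
$\varepsilon$.

\medskip
\noindent\emph{Step 2. Averaged traces.}
Let $t_i$, $i\in\mathbb T$, be independent random variables whose density $w$ is
proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$ and vanishes elsewhere. For $i\in L_n$
put
\[
W_i=\beta_nt_i,\qquad
\xi_i=-\frac{w'(t_i)}{\beta_nw(t_i)}=\frac{2t_i}{\beta_n(1-t_i^2)^2},
\]
and let $W=\sum_iW_ie_i^1\in V_0$. The $\xi_i$ are independent and have mean zero.
Moreover, $\E\exp(|\beta_n\xi_i|^{1/2}/2)$ is a finite absolute constant. By this and
the union bound,
\begin{equation}\label{eq:scores}
\E\,\xi_i^2\le C\beta_n^{-2}\quad(i\in L_n),\qquad
\E\max_{i\in L_n\cup L_{n+1}}|\xi_i|\le Cn^2\beta_n^{-1}=Cn^4N .
\end{equation}
Extend $\xi(e_i^1)=\xi_i$ linearly to the span of the $e_i^1$. For $x\in V_1$ consider
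the $d$-linear form
\[
\Lambda_x(h_1,\dots,h_d)=\E\bigl[\xi(h_1)\,D^{d-1}g(x+W)(h_2,\dots,h_d)\bigr],
\]
and put
\[
\eta_i(x)=\Lambda_x(e_i^1,\dots,e_i^d),\qquad
\zeta_j(x)=\Lambda_x(v_j^1,\dots,v_j^d),\qquad
\tau_n(x)=N^{-d}\sum_{i\in L_n}|\eta_i(x)| .
\]
A shift of $x$ along $e_i^1$ can be transferred to the density of $t_i$. Therefore
$\eta_i$ is the mixed derivative of $x\mapsto\E g(x+W)$ in the directions
$e_i^d,\dots,e_i^1$, and this derivative is continuous.

By multilinearity and the mean-zero property of $\Theta$, the mean of
$\zeta_{(i,c,\theta)}$ over $\theta\in\Theta$ equals $\eta_i-\eta_c$. Averaging over the
edges between $L_n$ and $L_{n+1}$, we obtain
\begin{equation}\label{eq:telescope}
\tau_n(x)-\tau_{n+1}(x)\le N^{-d}\sum_{j\in I_n}|\zeta_j(x)| .
\end{equation}

\medskip
\noindent\emph{Step 3. The contribution of one block.}
Fix $x\in V_1$ and a block $J\subset I_n$. The edges of its items are pairwise disjoint.
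Let $\mathcal G$ be the $\sigma$-field generated by the variables $W_c-\theta_1W_i$,
$(i,c,\theta)\in J$, and by the coordinates of $W$ at all vertices outside these edges.

Let $j=(i,c,\theta)\in J$. The pair $(W_i,W_c)$ has a smooth compactly supported density
$\varrho$, and
\[
\xi(v_j^1)=-\frac{\partial_1\varrho+\theta_1\partial_2\varrho}{\varrho}\,(W_i,W_c).
\]
The numerator has integral zero along every line with direction $(1,\theta_1)$. The pair
is independent of all other coordinates of $W$. Hence
\begin{equation}\label{eq:cond}
\E[\xi(v_j^1)\mid\mathcal G]=0,\qquad j\in J .
\end{equation}

Let $\overline W=\E[W\mid\mathcal G]$, taken coordinatewise. Then $\overline W\in V_0$,
and $W_c-\overline W_c=\theta_1(W_i-\overline W_i)$ for $(i,c,\theta)\in J$. All other
coordinates of $W$ and $\overline W$ agree. Thus
$W-\overline W=\sum_{j\in J}\lambda_jv_j^1$ with $|\lambda_j|\le2\beta_n$, and
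\eqref{eq:cubes} gives
\begin{equation}\label{eq:small}
W-\overline W\in E_n,\qquad\|W-\overline W\|\le CN^{-1/s}.
\end{equation}

Put $\Gamma=D^{d-1}g(x+W)-D^{d-1}g(x+\overline W)$ and
$\mu_j=\xi(v_j^1)\operatorname{sign}\zeta_j(x)$. By \eqref{eq:cond},
\[
\sum_{j\in J}|\zeta_j(x)|=\E\sum_{j\in J}\mu_j\,\Gamma(v_j^2,\dots,v_j^d).
\]
If $d=2$, the sum on the right is $\Gamma(\sum_j\mu_jv_j^2)$. If $d=3$, it is the mean of
\[
\Gamma\Bigl(\sum_{j\in J}\chi_j\mu_jv_j^2,\ \sum_{j\in J}\chi_jv_j^3\Bigr)
\]
over all signs $\chi\in\{-1,1\}^J$. In both cases \eqref{eq:cubes}, \eqref{eq:hyp},
\eqref{eq:scores} and \eqref{eq:small} yield
\[
\sum_{j\in J}|\zeta_j(x)|
\le CMn^{2d}\,N^{-\alpha/s}\,N^{(d-1)(1-1/s)}\,n^4N
\le CMn^{10}N^{d-1-2\gamma}.
\]
There are at most $CN$ blocks in $I_n$, so \eqref{eq:telescope} becomes
\begin{equation}\label{eq:increment}
\tau_n(x)-\tau_{n+1}(x)\le CMn^{10}2^{-2\gamma n}.
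\end{equation}

\medskip
\noindent\emph{Step 4. The traces of a cylindrical function are small.}
Let $\ell\in X_s^*$. By Lemma~\ref{lem:space}, $|\ell(e_i^l)|\le C\|\ell\|$ and
$\sum_{i\in L_n}|\ell(e_i^l)|\le CN\|\ell\|$. Consequently
$\sum_{i\in L_n}\ell(e_i^l)^2\le CN\|\ell\|^2$.

Since $g$ is cylindrical, $D^{d-1}g(x+W)$ is a finite sum of forms
$\Phi\,\ell_2\otimes\dots\otimes\ell_d$, where the $\ell_l$ are fixed functionals and
$\Phi$ is a bounded random variable. The $\xi_i$ are orthogonal in $L_2$. The
Cauchy--Schwarz and Bessel inequalities and \eqref{eq:scores} therefore give
\[
\sum_{i\in L_n}\bigl|\E[\xi_i\Phi]\,\ell_2(e_i^2)\cdots\ell_d(e_i^d)\bigr|
\le C_g\,\beta_n^{-1}N^{1/2}=C_g\,n^2N^{3/2},
\]
where $C_g$ does not depend on $n$. Since $d\ge2$, it follows that $\tau_n(x)\to0$.
Summing \eqref{eq:increment} from $n$ to infinity, we obtain a bound that does not
involve $C_g$:
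\begin{equation}\label{eq:upper}
\tau_n(x)\le CM\,2^{-\gamma n},\qquad x\in V_1,\ n\ge1 .
\end{equation}

\medskip
\noindent\emph{Step 5. A good approximant has a large trace.}
Fix $n$ and assume that $\sup_V|g-P|\le c_1\delta_n^d$. Let $b=c_0\delta_n/N$. For
$z=(z_i)_{i\in L_n}$, where $z_i=(z_i^1,\dots,z_i^d)\in[-1,1]^d$, put
\[
x(z)=b\sum_{l=1}^d\sum_{i\in L_n}z_i^le_i^l,\qquad \Psi(z)=\E\,g(x(z)+W).
\]
By \eqref{eq:c0}, $x(z)\in\delta_nB_n\subset V_1$. The polynomial $P$ is linear in the
first component, and $W$ lies in that component and has mean zero. Hence
\begin{equation}\label{eq:psi}
\Bigl|\Psi(z)-b^d\sum_{i\in L_n}z_i^1\cdots z_i^d\Bigr|\le c_1\delta_n^d .
\end{equation}

For $0\le\rho\le1/2$, the function $\pi_\rho(z_i)=2^{-d}(1+\rho z_i^1\cdots z_i^d)$ is a
probability density on $[-1,1]^d$. Under this density, $z_i^1\cdots z_i^d$ has mean
$\rho\,3^{-d}$. Let
\[
F(\rho)=\int\Psi(z)\prod_{i\in L_n}\pi_\rho(z_i)\,dz .
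\]
By \eqref{eq:psi} and the choice of $c_1$,
\begin{equation}\label{eq:gap}
F(1/2)-F(0)\ge\tfrac12\,3^{-d}(c_0\delta_n)^d-2c_1\delta_n^d
=\tfrac14\,3^{-d}(c_0\delta_n)^d .
\end{equation}
On the other hand, differentiate in $\rho$ and use the identity
\[
\int_{-1}^1t\,\phi(t)\,dt=\frac12\int_{-1}^1(1-t^2)\,\phi'(t)\,dt
\]
in each of the variables $z_i^d,\dots,z_i^1$. This gives
\[
F'(\rho)=b^d\sum_{i\in L_n}\int\eta_i(x(z))\;
4^{-d}\prod_{l=1}^d\bigl(1-(z_i^l)^2\bigr)\prod_{i'\ne i}\pi_\rho(z_{i'})\,dz .
\]
Since $4^{-d}\le\pi_\rho(z_i)$, we obtain
\[
|F'(\rho)|\le b^d\int\sum_{i\in L_n}|\eta_i(x(z))|\prod_{i'\in L_n}\pi_\rho(z_{i'})\,dz
\le(c_0\delta_n)^d\sup_{V_1}\tau_n .
\]
Comparison with \eqref{eq:gap} shows that $\sup_{V_1}\tau_n\ge3^{-d}/2$. Together with
\eqref{eq:upper}, this proves \eqref{eq:claim} and the theorem.
\end{proof}

We can now combine the two bounds.

\begin{corollary}\label{cor:order}
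Let $1<p\le2$ and $r>1$. Topological DeepONets are universal of order $r$ on every
$p$-smooth Banach space if and only if $r\le p$. If $p<2$, they are universal of order
$r$ on the single space $X_p$ if and only if $r\le p$.
\end{corollary}

\begin{proof}
For $r\le p$ apply Theorem~\ref{thm:upper}. Let $r>p$. Take $s=p$ if $p<2$, and take
$2<s<\min\{r,3\}$ if $p=2$. Then $X_s$ is $p$-smooth. Let $m=1$ and $G(u)(y)=P(u)$, and
let $V$ be given by Theorem~\ref{thm:lower} for $R(\varepsilon)=1/\varepsilon$. If
DeepONets $\widehat G_n$ converge to $G$ uniformly on $V$, then for fixed $y$ the
cylindrical functions $g_n=\widehat G_n(\cdot)(y)$ converge to $P$ uniformly on $V$.
Hence $\|\widehat G_n\|_{r,V}\ge\|g_n\|_{r,V}\to\infty$.
\end{proof}

\begin{corollary}\label{cor:integer}
Topological DeepONets are $C^2$-universal on every $2$-smooth Banach space. There is a
separable $2$-smooth Banach space on which they are not $C^3$-universal.
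\end{corollary}

\begin{proof}
Every compact set lies in a compact convex set, so the first assertion is part 2) of
Theorem~\ref{thm:upper}. For the second, use part 2) of Theorem~\ref{thm:lower} with
$s=5/2$, $R(\varepsilon)=1/\varepsilon$ and $G(u)(y)=P(u)$. Convergence to $P$ in
$|\cdot|_{3,V}$ would keep this seminorm bounded, which that theorem excludes.
\end{proof}

\begin{remark}
The degrees in Theorem~\ref{thm:lower} are the least possible. Affine functions are
themselves cylindrical. If $X$ is $2$-smooth, then $X$ has type $2$ and $X^*$ has cotype
$2$. By Kwapie\'n's theorem, every operator $X\to X^*$ then factors through a Hilbert
space (see \cite[Chapter~3]{Pis}). So every continuous quadratic form on $X$ is
$\langle Ax,Bx\rangle$ for two operators $A,B$ into a Hilbert space. Inserting
finite-rank orthogonal projections gives cylindrical approximants whose derivatives of
all orders stay bounded on $V$.
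\end{remark}

\begin{remark}
The spaces $X_s$ fail the AP. Otherwise compositions of $P$ with finite-rank operators
would contradict part 2) of Theorem~\ref{thm:lower}. The classical counterexamples to
the AP already give one negative result: if $Y$ fails the AP, then the pairing on
$Y\times Y^*$ is not a $C^2$ limit of cylindrical functions, as the second derivative at
the origin shows. That argument needs two derivatives, so it says nothing about the
orders $p<r<2$. It also gives no $2$-smooth example, because $Y$ is isomorphic to a
Hilbert space when $Y$ and $Y^*$ are both $2$-smooth.

The obstruction is also different from the failure of convergence in operator norm
found by de Feo \cite{deFeo}, which occurs for linear targets. In
Theorem~\ref{thm:lower} the target is scalar, and the derivatives of the approximants
cannot even remain bounded.
\end{remark}

\section{Examples illustrating Theorems~\ref{thm:upper} and~\ref{thm:lower}}

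\noindent\textbf{Example 1.}
Let $X$ be a closed subspace or a quotient of $L_q(\Omega,\mu)$, $1<q<\infty$. Then $X$
is $\min\{q,2\}$-smooth, so DeepONets are universal on $X$ of every order
$r\le\min\{q,2\}$. For $q\ge2$ they are also $C^2$-universal. This covers all closed
subspaces of the Sobolev spaces $W^{k,q}$. It also covers the subspaces of $\ell_q$,
$q\ne2$, that fail the AP \cite{Dav,Sza}. In particular, the AP is not necessary for
$C^2$-universality with outputs in $C(K;\R^m)$, although it is necessary when all output
spaces are allowed \cite{OP}.

\medskip
\noindent\textbf{Example 2.}
By the Banach--Mazur theorem, $X_s$ is isometric to a subspace of $C[0,1]$. Then $V$ is
a compact convex set of continuous functions, and $G(u)(y)=P(u)$ is a continuous
operator on $V$. The Chen--Chen theorem provides uniform approximations of $G$ by
DeepONets with point sensors. Their restrictions to $X_s$ are cylindrical, so
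Theorem~\ref{thm:lower} applies to them. Thus the lower bound also holds in the original
setting of \cite{Chen,Lu}, even if derivatives are taken only along the closed span of
$V$, on which the target is a polynomial.

\medskip
\noindent\textbf{Example 3.}
Let $X$ be the $\ell_2$-sum of the spaces $X_{1+1/j}$, $j\ge2$. It is separable and
reflexive. Given $r>1$, choose $j$ with $1+1/j<r$, and compose the polynomial of the
$j$th summand with the projection onto that summand. The restriction of a cylindrical
function to the summand is cylindrical, and restriction does not increase
$\|\cdot\|_{r,V}$. Hence DeepONets on $X$ are not universal of any order $r>1$. So
uniform smoothness cannot be replaced by reflexivity in Theorem~\ref{thm:upper}.

\section{Conclusion}

The universality theorem for topological DeepONets needs no approximation property, and
on $p$-uniformly smooth spaces this remains true with control of smoothness up to order
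$p$. Beyond that order it fails for a single scalar polynomial, at an arbitrary rate,
and for every architecture based on finitely many linear measurements. On $2$-uniformly
smooth spaces, two derivatives can always be approximated and three in general cannot.

For $p=2$ our counterexample depends on the order $r>2$. We do not know whether one
$2$-smooth space can serve for all $r>2$ at once. We also do not know whether the bound
$\min\{q,2\}$ in Example~1 is sharp within the class of subspaces of $L_q$.

\end{document}
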